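\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,enumitem}
\newtheorem{theorem}{Theorem}

\title{$(\alpha_D,\alpha_G)$-GANs: A Short Proof of Divergence Minimization via Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(\alpha_D,\alpha_G)$-GAN trains its discriminator (D) and generator (G) with two different $\alpha$-losses. Welfert, Otstot, Kurri and Sankar proved that, on an explicit parameter region, G minimizes a symmetric $f$-divergence when D is optimal. We give a short, self-contained proof of their theorem on the whole region. The objective of G is the sum of one term and its mirror image, so only one term has to be differentiated. Taking the even part of the result in the log-likelihood ratio leaves a combination of two hyperbolic cosines, and the inequalities defining the region show directly that it is positive. The same formula determines exactly when $f$ is convex.
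\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) \cite{Goodfellow14} learns a distribution $P_r$ on a space $\mathcal X$ through a game between two players. A generator $G_\theta$, $\theta\in\Theta$, produces samples with law $P_{G_\theta}$, and a discriminator $D_\omega:\mathcal X\to[0,1]$, $\omega\in\Omega$, tries to tell them from real ones. Kurri \emph{et al.}~\cite{KurriSS21} score this game with $\alpha$-loss \cite{Sypherd19}, which charges
\begin{align}\label{eq:loss}
L_\alpha(d)\coloneqq\int_d^1 s^{-1/\alpha}\,ds=\frac{\alpha}{\alpha-1}\left(1-d^{1-\frac1\alpha}\right)
\end{align}
for assigning probability $d$ to the correct label. The integral covers every $\alpha\in(0,\infty]$, including log-loss at $\alpha=1$. If $p$ and $q$ are the densities of $P_r$ and $P_{G_\theta}$ with respect to a base measure $dx$, the value function is
\begin{align}\label{eq:value}
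V_\alpha(\theta,\omega)=\int_{\mathcal X}\big[-pL_\alpha(D_\omega)-qL_\alpha(1-D_\omega)\big]\,dx,
\end{align}
with $0\cdot\infty=0$.

To stabilize training, Welfert \emph{et al.}~\cite{Welfert23} give each player its own value of $\alpha$. Their main theorem \cite[Theorem~1]{Welfert23}, which also appears in \cite{WelfertJournal}, says that against an optimal D, the generator minimizes a symmetric $f$-divergence whenever $(\alpha_D,\alpha_G)\in(0,\infty]^2$ lies in one of
\begin{align*}
R_1&\coloneqq\Big\{\alpha_D\le1,\ \alpha_G>\frac{\alpha_D}{\alpha_D+1}\Big\},\\
R_2&\coloneqq\Big\{\alpha_D>1,\ \frac{\alpha_D}{2}<\alpha_G\le\alpha_D\Big\}.
\end{align*}

The difficulty is the strict convexity of $f$. Short arguments are known along two lines in the parameter plane. For $\alpha_D=\alpha_G$, Kurri \emph{et al.}~\cite{KurriSS21}, following Nguyen \emph{et al.}~\cite{NguyenWJ09}, obtain convexity by writing $f$ as a supremum of affine functions. For $\alpha_D=1$, Veiner \emph{et al.}~\cite{Veiner23} split the objective into two mirror-image divergences from the mixture $(P_r+P_{G_\theta})/2$. The only proof for all of $R_1\cup R_2$ that we know of is that of \cite[Appendix~A]{Welfert23}. It merges the two terms of the objective and differentiates twice. It then forms an auxiliary quotient of sums of powers, differentiates that quotient, and locates its extrema in several cases. Symmetry is checked by a further calculation.

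Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item We prove the full theorem from one identity, \eqref{eq:key} below, whose sign can be read off. No auxiliary quotient or extremal problem arises, and symmetry holds by construction. The proof uses only one-variable calculus, and it includes the optimal discriminator, the values $\alpha_G=1,\infty$, and densities with different supports.
\item As a supplement, we find the exact region where $f$ is convex, and show that the constraint $\alpha_G\le\alpha_D$ in $R_2$ is not needed for G to recover $P_r$.
\end{itemize}
The two devices we use are classical. The reflection $h(u)\mapsto uh(1/u)$ exchanges the arguments of a divergence \cite{LieseV06}, and hyperbolic substitutions are standard in the study of two-variable means (e.g., \cite{Kouba10}). As in \cite{Welfert23}, convexity comes from the sign of $f''$. The simplification lies in how $f''$ is obtained and in the form it takes.

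\section{Main Results}
\subsection{$(\alpha_D,\alpha_G)$-GAN}
In the $(\alpha_D,\alpha_G)$-GAN, D and G respectively solve
\begin{align}\label{eq:game}
\sup_{\omega\in\Omega}V_{\alpha_D}(\theta,\omega)\qquad\text{and}\qquad\inf_{\theta\in\Theta}V_{\alpha_G}(\theta,\omega).
\end{align}
As in \cite[Theorem~1]{Welfert23}, both players have unrestricted capacity. We discard the points where $p=q=0$ and write
\[
D_f(P_r\|P_{G_\theta})\coloneqq\int_{\mathcal X}q\,f(p/q)\,dx,
\]
where, as usual, the integrand is defined by its limit when one density vanishes. Adding a multiple of $u-1$ to $f(u)$ changes neither $D_f$ nor $f''$. The function $f=f_{\alpha_D,\alpha_G}$ and the constant of \cite{Welfert23} are
\begin{align}
f(u)&=\frac{\alpha_G}{\alpha_G-1}\left(\frac{u^{\alpha_D\left(1-\frac1{\alpha_G}\right)+1}+1}{(u^{\alpha_D}+1)^{1-\frac1{\alpha_G}}}-2^{\frac1{\alpha_G}}\right),\label{eq:f}\\
c&=\frac{\alpha_G}{\alpha_G-1}\left(2^{\frac1{\alpha_G}}-2\right)=-2L_{\alpha_G}(1/2).\label{eq:c}
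\end{align}
At the parameter values $1$ and $\infty$, formulas are read as limits. For the limit of \eqref{eq:f} at $\alpha_G=1$ to exist, one first subtracts the immaterial term $\frac{\alpha_G}{\alpha_G-1}(u-1)$.

\begin{theorem}[Welfert \emph{et al.}~\cite{Welfert23}]\label{thm:main}
For every $G_\theta$ and every $\alpha_D\in(0,\infty]$, the value $V_{\alpha_D}(\theta,\cdot)$ is maximized by
\begin{align}\label{eq:disc}
D_{\omega^*}=\frac{p^{\alpha_D}}{p^{\alpha_D}+q^{\alpha_D}}.
\end{align}
If $(\alpha_D,\alpha_G)\in R_1\cup R_2$, then $f$ is strictly convex, $f(1)=0$, and
\begin{align}\label{eq:reduction}
V_{\alpha_G}(\theta,\omega^*)=D_f(P_r\|P_{G_\theta})+c.
\end{align}
The divergence $D_f$ is symmetric and non-negative, and \eqref{eq:reduction} attains its minimum value $c$ if and only if $P_{G_\theta}=P_r$.
\end{theorem}

\begin{proof}[Proof sketch]
Put
\begin{align}\label{eq:abm}
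a=\alpha_D,\qquad b=1-\frac1{\alpha_G},\qquad m=ab+1.
\end{align}
Up to an affine function, $f(u)=h(u)+uh(1/u)$, where $h$ is the contribution of a generated sample. With $u=e^{2t}$, the quantity $u^{3/2}f''(u)$ is then twice the even part of $u^{3/2}h''(u)$ as a function of $t$. This is a positive multiple of
\begin{align}\label{eq:K}
K(t)\coloneqq m\cosh\big((2a-m)t\big)-(a-1)\cosh(mt).
\end{align}
On $R_1$, the first term is positive and $a-1\le0$. On $R_2$, the first term has the larger coefficient and an argument at least as large in absolute value. The complete proof is in Appendix~\ref{app:main}.
\end{proof}

The region $R_1\cup R_2$ contains no point with $\alpha_D=\infty$. At the limiting corner $\alpha_D=\alpha_G=\infty$, substituting \eqref{eq:disc} in \eqref{eq:value} gives $-\int\min(p,q)\,dx$, the total variation distance minus one, so G recovers $P_r$ there too.

\subsection{Sharpness of the Region}
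The next result is not used in the proof of Theorem~\ref{thm:main}. It explains the role of the constraints.

\begin{theorem}\label{thm:sharp}
Let $\alpha_D<\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The function $f$ is convex if and only if either $\alpha_D\le1$ and $\alpha_G\ge\frac{\alpha_D}{\alpha_D+1}$, or $\alpha_D>1$ and $\frac{\alpha_D}2\le\alpha_G\le\alpha_D$.
\item If $1<\alpha_D<\alpha_G$, it is still true that $V_{\alpha_G}(\theta,\omega^*)\ge c$, with equality if and only if $P_{G_\theta}=P_r$.
\end{enumerate}
\end{theorem}

Part (i) follows by examining $K$ at zero and at infinity, and part (ii) from monotonicity in $\alpha_G$. See Appendix~\ref{app:sharp}.

\section{Illustration of Results}
Table~\ref{tab:K} lists $K$ for five parameter pairs. The first row is the vanilla GAN, for which \eqref{eq:key} reduces to $f''(u)=1/(u(1+u))$, as expected for twice the Jensen--Shannon divergence. The fourth row lies on the lower edge of $R_2$, where $f''$ vanishes at $u=1$ only. The last row lies above $R_2$. There $f$ is not convex, although $P_r$ remains the unique minimizer.

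\begin{table}[h]
\caption{The factor $K$, which has the sign of $f''(e^{2t})$.}
\label{tab:K}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
$(\alpha_D,\alpha_G)$ & $K(t)$ & Sign\\ \hline
$(1,1)$ & $\cosh t$ & positive\\
$(\frac12,1)$ & $1+\frac12\cosh t$ & positive\\
$(3,2)$ & $\frac52\cosh\frac{7t}2-2\cosh\frac{5t}2$ & positive\\
$(2,1)$ & $\cosh3t-\cosh t$ & non-negative\\
$(2,\infty)$ & $3\cosh t-\cosh3t$ & changes\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
Keeping the real and generated terms of the objective apart reduces the theorem of Welfert \emph{et al.} to comparing two hyperbolic cosines. Each inequality defining $R_1$ and $R_2$ becomes a condition on their coefficients or their arguments. The decomposition $h(u)+uh(1/u)$ is available whenever both players use losses that treat the two labels alike, so it may also help with the more general dual-objective GANs of \cite{WelfertJournal}.

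\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use the notation \eqref{eq:abm}.

\smallskip\noindent\textbf{The discriminator.}
As a function of $d=D_\omega(x)\in(0,1)$, the integrand of $V_a$ in \eqref{eq:value} has derivative $pd^{-1/a}-q(1-d)^{-1/a}$. This is non-negative for $d<D_{\omega^*}(x)$ and non-positive for $d>D_{\omega^*}(x)$, so \eqref{eq:disc} maximizes the integrand at every $x$. (This is the usual pointwise argument of \cite{Goodfellow14,KurriSS21}.)

\smallskip\noindent\textbf{Symmetrization.}
Since $m=a+1-a/\alpha_G$, the two regions are
\begin{align}\label{eq:regions}
R_1:\ a-1\le0<m,\qquad R_2:\ 0<a-1<m\le a.
\end{align}
Let
\[
h(u)\coloneqq-L_{\alpha_G}\Big(\frac1{1+u^a}\Big)=\frac{(1+u^a)^{-b}-1}{b},
\]
which is $-\log(1+u^a)$ when $b=0$. For every $b$,
\begin{align}
h'(u)&=-au^{a-1}(1+u^a)^{-b-1},\nonumber\\
h''(u)&=au^{a-2}(1+u^a)^{-b-2}\big[mu^a-(a-1)\big].\label{eq:h2}
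\end{align}
Substituting \eqref{eq:disc} in \eqref{eq:value} gives
\begin{align}\label{eq:sym}
V_{\alpha_G}(\theta,\omega^*)=\int_{\mathcal X}\big[p\,h(q/p)+q\,h(p/q)\big]\,dx.
\end{align}
Where one density vanishes, the integrands on both sides are zero. Indeed, $h(0)=0$, and $h(u)/u\to0$ as $u\to\infty$ because $h'(u)\sim-au^{-m}$ with $m>0$. In terms of $h$, definition \eqref{eq:f} reads
\begin{align}\label{eq:fh}
f(u)=h(u)+uh(1/u)-c+\frac{u-1}{b},
\end{align}
with the last term omitted when $b=0$. Thus $f(1)=0$, and \eqref{eq:sym} is \eqref{eq:reduction}. As \eqref{eq:sym} is symmetric in $p$ and $q$, so is $D_f$.

\smallskip\noindent\textbf{Convexity.}
By \eqref{eq:fh},
\[
u^{3/2}f''(u)=u^{3/2}h''(u)+u^{-3/2}h''(1/u).
\]
Put $u=e^{2t}$, so that $t\mapsto-t$ exchanges the two terms on the right. Since $1+u^a=2e^{at}\cosh at$, \eqref{eq:h2} becomes
\[
u^{3/2}h''(u)=a\,\frac{me^{(2a-m)t}-(a-1)e^{-mt}}{(2\cosh at)^{b+2}}.
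\]
Adding the values at $t$ and $-t$, we get
\begin{align}\label{eq:key}
u^{3/2}f''(u)=2a\,\frac{m\cosh((2a-m)t)-(a-1)\cosh(mt)}{(2\cosh at)^{b+2}}.
\end{align}
By \eqref{eq:regions}, the numerator is positive. On $R_1$ this is because $m>0\ge a-1$. On $R_2$ it is because $m>a-1>0$ and $2a-m\ge m>0$. Hence $f$ is strictly convex.

\smallskip\noindent\textbf{The minimizer.}
The function $g(u)=f(u)-f'(1)(u-1)$ is strictly convex with $g(1)=g'(1)=0$. It is therefore positive for $u\ne1$, and so are the limits $g(0+)$ and $\lim_{u\to\infty}g(u)/u$. The integrand of $D_g$ is thus zero where $p=q$ and positive elsewhere. Since $D_f=D_g$, we have $D_f(P_r\|P_{G_\theta})\ge0$, with equality if and only if $P_{G_\theta}=P_r$. \hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
(i) The derivation of \eqref{eq:key} holds for all $a<\infty$ and all $\alpha_G$, so $f$ is convex if and only if $K\ge0$. The stated conditions are $a-1\le0\le m$ or $0<a-1\le m\le a$, and the comparison following \eqref{eq:key} gives $K\ge0$ under either. If both fail, one of the following holds:
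\begin{itemize}[leftmargin=*]
\item $m<a-1$. Then $K(0)<0$.
\item $m<0$. Then $2a-m>|m|$, so $K(t)\to-\infty$ as $t\to\infty$.
\item $m>a>1$. Then $m>|2a-m|$, so again $K(t)\to-\infty$.
\end{itemize}

(ii) Let $\lambda_b(y)=\int_1^ys^{b-1}\,ds$, which is non-decreasing in $b$ for every $y\ge0$. By \eqref{eq:loss}, $L_{\alpha_G}(1/2)-L_{\alpha_G}(d)=2^{-b}\lambda_b(2d)$. Hence
\begin{multline*}
2^b\big(V_{\alpha_G}(\theta,\omega^*)-c\big)\\
=\int_{\mathcal X}\big[p\,\lambda_b(2D_{\omega^*})+q\,\lambda_b(2-2D_{\omega^*})\big]\,dx.
\end{multline*}
As $D_{\omega^*}$ does not depend on $\alpha_G$, the right side is non-decreasing in $\alpha_G$. It is zero if $P_{G_\theta}=P_r$. Otherwise it is positive at $\alpha_G=\alpha_D$ by Theorem~\ref{thm:main}, and therefore for every larger $\alpha_G$. \hfill$\square$

\end{document}
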